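# The optimal modulus of continuity for estimators of a conditional distribution function

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuchenne (2007) bounds the increments of length $d$ of the error of a kernel weighted average by $(d\log n/na_n)^{1/2}$, where $a_n$ is the bandwidth. We determine how far such a bound can be improved when the density of a scalar covariate given the response is Hölder of order $s$, uniformly in the response. The case $s=2$ is the setting of that paper.

For the conditional distribution function and $\log n/n\ll d\ll1$, the minimax modulus has order $(\log n/n)^{s/(2s+1)}d^{(s+1)/(2s+1)}$. Under a nondegeneracy condition on the class, whose parameters are taken as known, we find its exact constant in probability. An estimator that also has the optimal uniform rate must exceed this constant by the factor $2^{1/(2s+1)}$, and one estimator attains the resulting bound at all scales simultaneously. Rate-optimal weighted averages whose weights depend only on the covariates cannot improve the exponent $1/2$ of $d$. With weights that also use the responses, the exponent $(s+1)/(2s+1)$ is reached almost surely, up to a remainder governed by moments, for general monotone families of artificial data points.

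**KEY WORDS:** Artificial data; Conditional distribution; Exact minimax constant; Modulus of continuity; Optimal recovery.

# 1 Introduction

In regression with censored or missing responses, each observation is often replaced by an artificial data point with a prescribed conditional mean, as in Buckley and James (1979). Let $(X_i,Z_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Z)$, where $X$ is real and $Z$ may include a censoring indicator. Write $H$ for the law of $Z$, $f(x|z)$ for the density of $X$ given $Z=z$, and $f_X$ for the density of $X$. For data points $\Gamma_t(Z|x)$, with $t$ in an interval $I$, the quantity of interest is

$$m_t(x)=E[\Gamma_t(Z|x)\mid X=x]=\frac1{f_X(x)}\int\Gamma_t(z|x)f(x|z)\,dH(z),\qquad x\in[0,1].\tag{1.1}$$

Extending Härdle, Janssen and Serfling (1988), Heuchenne (2007) studies the Nadaraya–Watson average of these data points. Assumption (A7)(iv) of that paper requires two bounded derivatives of $f(x|z)$ in $x$ and imposes no smoothness in $z$. Theorem 3.3 there gives the uniform rate $(\log n/na_n)^{1/2}$, and Theorem 4.3 gains a factor $d^{1/2}$ for increments of the error over $|t-t'|\le d$. With the largest bandwidth allowed (Remarks 3.7 and 4.4 there), the two bounds are

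$$(\log n/n)^{2/5}\qquad\text{and}\qquad(\log n/n)^{2/5}d^{1/2}.\tag{1.2}$$

The first is the optimal rate of Stone (1982). We ask what the best possible second bound is, and whether it is compatible with the first.

Oscillation bounds are a standard tool in censored regression; see Van Keilegom and Akritas (1999). Exact results for given estimators were obtained by Stute (1982) for the empirical process and by Einmahl and Mason (2000) for kernel estimators. Exact minimax constants for the uniform error were found by Korostelev (1993), Donoho (1994), Korostelev and Nussbaum (1999) and Bertin (2004), among others. Minimax results for conditional laws under integrated losses are given by Li, Neykov and Balakrishnan (2022) and Kunkel, Trabs and Gneiting (2026). We know of no earlier minimax result for the modulus of continuity of the error.

Section 3 answers the question for the conditional distribution function. For two derivatives, $d^{1/2}$ in (1.2) can be replaced by $d^{3/5}$ and by nothing smaller. Keeping the first bound in (1.2) costs exactly the factor $2^{1/5}$ in the constant. Section 4 extends the improved order to general artificial data points. Examples and assumptions are collected in Section 2, and the proofs are in the Appendix.

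# 2 Examples and Assumptions

### Example 2.1 (Conditional distribution function)

Let $Z$ be real and $\Gamma_t(Z|x)=I(Z\le t)$, so that $m_t(x)=F(t|x)$. For an estimator $\hat F_n$, let $\|\hat F_n-F\|$ be the supremum of the absolute error over $x\in[0,1]$ and $t\in\mathbb R$, and put

$$\Omega_n(d)=\sup_{x\in[0,1]}\ \sup_{|H(t)-H(t')|\le d}\big|(\hat F_n-F)(t|x)-(\hat F_n-F)(t'|x)\big|.\tag{2.1}$$

If $H$ has a density bounded by $C$, then $\Omega_n(Cd)$ controls all increments with $|t-t'|\le d$. Our lower bounds use the uniform law on $[0,1]$, so they hold for either way of measuring increments.

### Example 2.2 (Censored data)

Let $Z=(T,\Delta)$ consist of an observed time and a censoring indicator. Section 4 applies to the indicators $I(T\le t,\Delta=\delta)$. It also applies to the artificial indicators in Example 2.3 of Heuchenne (2007) whenever they satisfy (B4) below. As in the theorems of that paper, $\Gamma_t$ is treated as given.

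### Example 2.3 (Estimated argument)

Suppose that $H$ has a bounded density and that $\hat t(x)$ estimates $t(x)$ uniformly at the rate $r=(\log n/n)^{2/5}$. Replacing $\hat F_n(\hat t(x)|x)-\hat F_n(t(x)|x)$ by the same increment of $F$ leaves a remainder at most $\Omega_n(Cr)$. The bound (1.2) gives $O(r^{3/2})$. Under the same smoothness, Theorem 4.2 gives $O(r^{8/5})$.

We now list the assumptions. Fix $s,L,B,b>0$. Write $s=l+\alpha$, with $l$ an integer and $0<\alpha\le1$, and let $[g]_s=\sup_{x\ne y}|g^{(l)}(x)-g^{(l)}(y)|/|x-y|^\alpha$. Let $\Sigma$ be the set of probability densities $g$ on $\mathbb R$ with $g\le B$ and $[g]_s\le L$.

**(B1)** $f(x|z)$ is jointly measurable, $f(\cdot|z)\in\Sigma$ for every $z$, and $f_X\ge b$ on $[0,1]$.

**(B2)** $Z$ is real and its distribution function $H$ is continuous.

**(B3)** $\Sigma$ contains a density equal to $B$ on some nondegenerate interval, and a density that is constant on $[0,1]$ with a value $b_0>b$.

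**(B4)** $\Gamma_t=\sum_{j=1}^{j_0}c_j\gamma_{tj}$, where each $\gamma_{tj}(z|x)$ is nondecreasing and right-continuous in $t$, and

(i) $0\le\gamma_{tj}(z|x)\le G(z)$, with $G\in L^q(H)$ for some $2\le q\le\infty$;

(ii) $|\gamma_{tj}(z|x)-\gamma_{tj}(z|x')|\le L_0(z|x')|x-x'|$ for $x,x'\in[0,1]$, with $\sup_xE[L_0(Z|x)^2]<\infty$.

We denote by $\mathcal P$ the set of laws satisfying (B1) and (B2); in particular, $H$ is unknown. Smoothness is imposed on all of $\mathbb R$, so there are no boundary effects. Condition (B3) is used only for lower bounds. It holds if $b<\min(B,1)$ and $L$ is large enough.

Apart from right-continuity, which serves only for measurability, (B4) with $q=6$ follows from (A8) of Heuchenne (2007). Indeed, one can take $G=\max_j\sup_t\gamma_{tj}(\cdot|0)+L_0(\cdot|0)$.

Throughout,

$$\nu=\frac s{2s+1},\qquad\mu=1-\nu,\qquad\tau=2^{1/(2s+1)},\qquad\varepsilon_n=\frac{\log n}n,\qquad r_n=\varepsilon_n^\nu.$$

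# 3 Exact modulus of continuity for the conditional distribution function

We proceed in three stages: a lower bound for weighted averages in the sense of Stone (1977), lower bounds for all estimators, and estimators that attain the latter.

**Proposition 3.1** *Assume (B3). Let $\hat F_n(t|x)=\sum_iW_i(x)I(Z_i\le t)$, with real weights depending only on $x$ and $X_1,\dots,X_n$. There are $c,\rho_0>0$, depending only on $s,L,B,b$, such that $\sup_{\mathcal P}E\|\hat F_n-F\|\le\rho\le\rho_0$ implies*

$$\sup_{\mathcal P}E\,\Omega_n(d)\ge c\Big(\frac d{n\rho^{1/s}}\Big)^{1/2},\qquad0<d\le1/2.$$

For $\rho=Cr_n$, the right-hand side has order $r_nd^{1/2}(\log n)^{-1/2}$. No change of kernel, bandwidth or local polynomial degree can therefore improve the exponent $1/2$ while keeping the uniform rate.

To state the constants, let $\psi$ minimize $\|\psi\|_2$ subject to $[\psi]_s\le1$ and $\psi(0)=1$, and put $V=\|\psi\|_2^2$. For every $s>0$ the minimizer exists and has compact support (Donoho, 1994; Leonov, 1999; see also Dümbgen and Spokoiny, 2001). Define

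$$\ell_n(d)=\frac{\log(nd^{-2s})}{2s+1},\qquad h_n(d)=\Big(\frac{2B\ell_n(d)}{VL^2nd}\Big)^{1/(2s+1)},\qquad\omega_n(d)=\frac Lb\,d\,h_n(d)^s.\tag{3.1}$$

For $1/n\le d\le1$ we have $\omega_n(d)\asymp r_nd^\mu$.

**Theorem 3.2** *Assume (B3), $d_n\to0$ and $nd_n/\log n\to\infty$. Let $\hat F_n$ be any sequence of estimators and let $\eta>0$.*

*(i) We have $\sup_{\mathcal P}P\{\Omega_n(d_n)\ge(1-\eta)\,\omega_n(d_n)\}\to1$.*

*(ii) Suppose in addition that*

$$\sup_{\mathcal P}P\{\Omega_n(D_n)>C_n\omega_n(D_n)\}\to0\tag{3.2}$$

*for some $D_n\le1$ with $D_n/d_n\to\infty$ and some $C_n=o((D_n/d_n)^\nu)$. Then*

$$\sup_{\mathcal P}P\{\Omega_n(d_n)\ge(1-\eta)\,\tau\,\omega_n(d_n)\}\to1.$$

*Condition (3.2) holds with $D_n=1$ whenever $\|\hat F_n-F\|=O_P(r_n)$ uniformly over $\mathcal P$.*

**Theorem 3.3** *Let $d_n\le d_n'\to0$ and $nd_n/\log n\to\infty$. The following estimators use $s,L,B,b$ but not $H$.*

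*(i) There are estimators and $\eta_n\to0$ such that $\inf_{\mathcal P}P\{\Omega_n(d_n)\le(1+\eta_n)\,\omega_n(d_n)\}\to1$.*

*(ii) There are estimators, a constant $C$ and $\eta_n\to0$ such that*

$$\inf_{\mathcal P}P\Big\{\|\hat F_n-F\|\le Cr_n\ \text{ and }\sup_{d_n\le d\le d_n'}\frac{\Omega_n(d)}{\omega_n(d)}\le(1+\eta_n)\,\tau\Big\}\to1.$$

**Remark 3.4 (the two constants)** Under (B3), $\omega_n(d)$ is the exact minimax modulus at one prescribed scale. The exact modulus becomes $\tau\omega_n(d)$ if the uniform rate must be optimal, or if the estimator must serve a range of scales with $d_n'/d_n\to\infty$. For $s=1$ we have $\psi(x)=(1-|x|)_+$, and

$$\tau\omega_n(d)=b^{-1}\{2BL\,d^2\log(n/d^2)/n\}^{1/3}.$$

**Remark 3.5 (origin of the factor)** The estimator that is best at scale $d$ carries a bias of order $\omega_n(d)$ on each short interval, and these biases add up over long intervals. Condition (3.2) forbids this. Losses of a constant factor in sup-norm are also known in the different problem of adapting to unknown smoothness (Lepski, 1992; Tsybakov, 1998).

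**Remark 3.6 (methods)** Parts (i) of the two theorems adapt the arguments of Korostelev (1993), Donoho (1994) and Korostelev and Nussbaum (1999). Their order is already suggested by balancing the two terms in Proposition 4.2 of Heuchenne (2007). Parts (ii) are the main contribution. The estimator joins local least squares fits over many scales and averages over the positions of the joins. Averaging over shifts is the cycle spinning idea of Coifman and Donoho (1995), which we apply to scales as well.

# 4 Modulus of continuity for general artificial data points

For general families we obtain the improved order almost surely. The estimator is still a weighted average of the data points, but its weights also use the $Z_i$.

Let $p=1/\mu=(2s+1)/(s+1)$, $K=2\nu\psi/V$ and $K_a=a^{-1}K(\cdot/a)$. For $0\ne v\in\mathbb R^n$, with $|v|_p^p=\sum_i|v_i|^p$, put

$$a_i=\Big(\frac{|v_i|^p\log n}{|v|_p^p}\Big)^{1/(2s+1)},\qquad S(v,x)=\sum_{i:\,0<a_i\le1}v_iK_{a_i}(X_i-x).$$

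Bandwidths proportional to a power of a residual were used, for variance reduction, by Cheng and Hall (2002).

**Proposition 4.1** *Assume (B1) and let $v\neq0$ be a function of $Z_1,\dots,Z_n$. For all $x$ and $y\ge1$, with $C=C(s,L,B)$,*

$$P\Big\{\Big|S(v,x)-\sum_iv_if(x|Z_i)\Big|>Cy(\log n)^\nu|v|_p\ \Big|\ Z_1,\dots,Z_n\Big\}\le2n^{-y}.$$

**Theorem 4.2** *Assume (B1) and (B4). There are weights $W_i(x)\ge0$ with $\sum_iW_i(x)=1$, independent of $t$ and computed from the sample, $s$ and the given family, with the following property. Let $\hat m_t(x)=\sum_iW_i(x)\Gamma_t(Z_i|x)$. Almost surely, for all large $n$, all $x\in[0,1]$ and all $t,t'\in I$, we have $|\hat m_t(x)-m_t(x)|\le Cr_n$ and*

$$\big|(\hat m_t-m_t)(x)-(\hat m_{t'}-m_{t'})(x)\big|\le C\Big\{r_n\|\Gamma_t(\cdot|x)-\Gamma_{t'}(\cdot|x)\|_{L^p(H)}+\varepsilon_n^{1-1/q}\Big\}.\tag{4.1}$$

*In Example 2.1, these bounds fail with probability $O(n^{-2})$, uniformly over $\mathcal P$.*

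**Remark 4.3 (comparison with the kernel bound)** Assumption (A11) of Heuchenne (2007) gives $E|g|+Eg^2\le Cd_n$ for the increments $g$ of length at most $d_n$. By Hölder's inequality, $E|g|^p\le(E|g|)^{2-p}(Eg^2)^{p-1}\le Cd_n$. For $s=2$ and $q=6$, the bound (4.1) is therefore

$$O\big(r_nd_n^{3/5}+\varepsilon_n^{5/6}\big).$$

Theorem 4.3 of that paper requires $d_n\to0$ and $d_n\ge c\log n/na_n\ge c'r_n^2$. Since $\varepsilon_n^{5/6}=o(r_n^2)$, the new bound is $o(r_nd_n^{1/2})$ throughout that range. By Theorem 3.2, the exponent $3/5$ cannot be raised uniformly over the model.

**Remark 4.4 (proper estimators)** In Example 2.1, $\hat m_t(x)$ is a distribution function in $t$. As it is bounded, its error bounds also hold in expectation, in contrast with Proposition 3.1. We do not claim that it attains the exact constant, nor that the estimators of Theorem 3.3 are monotone. Its weights solve a minimum distance problem in the spirit of Nemirovski (2000).

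# Appendix: Proofs of main results

Constants $c,C$ may change from line to line, and $n$ is taken large where needed. We begin with three preliminary facts.

*The normalization.* Put $w(d)=b\,\omega_n(d)=Ldh_n(d)^s$. For fixed $D_0\ge1$ and large $n$, the function $\ell_n$ is decreasing on $[1/n,D_0]$ and lies between $\log n/(4s+2)$ and $\log n$. On this interval $w$ is increasing and, with $c=c(s)$,

$$c(d'/d)^\mu\le w(d')/w(d)\le(d'/d)^\mu,\qquad d\le d'.\tag{A.1}$$

*The kernel.* By rescaling, every $g\in L^2$ with $[g]_s\le1$ satisfies $\|g\|_2^2\ge V|g(0)|^{1/\nu}$. Apply this to $\psi+\epsilon(g-\psi)$ and differentiate at $\epsilon=0$ to get $2\int\psi(g-\psi)\ge V(g(0)-1)/\nu$. Using also $-g$ and rescaling, we obtain, for $g\in L^2$ and $a>0$,

$$\Big|\int K_a(y-x)g(y)\,dy-g(x)\Big|\le(1-2\nu)[g]_s\,a^s,\qquad\|K\|_2=2\nu V^{-1/2}.\tag{A.2}$$

Let $\beta=\min(s,1)$ and $\Sigma^\circ=\{g:0\le g\le B,\ \int g\le1,\ [g]_s\le L\}$. The kernel $K$ and the members of $\Sigma^\circ$ are $\beta$-Hölder with a common constant. The set $\Sigma^\circ$ is convex, and compact for locally uniform convergence.

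*Perturbations.* Given $\eta\in(0,1)$, let $\chi=\{\psi-\zeta\psi(\zeta\,\cdot)\}/(1+\zeta^{1/2})$ with $\zeta$ small. Then $\chi$ has compact support, $\int\chi=0$, $[\chi]_s\le1$, $\|\chi\|_2^2\le V$ and $\chi(0)\ge1-\eta$.

Let $f_*$ be a density with $\sup f_*<B$ and $[f_*]_s<L$ that is a positive constant on an interval $J$. Take points $x_i$ in the middle third of $J$, at mutual distances at least $\Lambda a$, where $\Lambda$ is a large constant. For small $a$ and any signs $\sigma_i$,

$$f_*+La^s\sum_i\sigma_i\chi\big((\cdot-x_i)/a\big)\in\Sigma.\tag{A.3}$$

Only the Hölder condition needs checking. The $l$th derivative of each bump is $O(a^\alpha)$, so for large $\Lambda$ the perturbation has seminorm at most $L$. This settles pairs of points in $J$. Pairs outside the middle half of $J$ involve only $f_*$. All other pairs are at distance at least $|J|/4$, and the slack $L-[f_*]_s$ absorbs the term $O(a^\alpha)$.

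Suitable $f_*$ are obtained from (B3) by translation and by the dilations $g\mapsto\lambda g(\frac12+\lambda(\cdot-\frac12))$, $0<\lambda<1$.

**Proof of Proposition 3.1.** Take $f_*$ as above, equal to some $b_1\in(b,b_0)$ on $[0,1]$, and take $\chi$ with $\eta=1/2$. Let $Z$ be uniform on $[0,1]$. Under $P_0$, let $f(\cdot|z)=f_*$. Under $P_1$, add $La^s\chi((x-\frac12)/a)$ to $f_*$ when $z\le\frac12$ and subtract it otherwise. Both laws are in $\mathcal P$ for small $a$, and $X$ has density $f_*$ under both.

Write $W_i=W_i(\frac12)$ and $\chi_i=\chi((X_i-\frac12)/a)$. Under $P_1$, we have $P(Z_i\le\frac12|X_i)=\frac12+La^s\chi_i/(2b_1)$. Under each law, the bias of $\hat F_n(\frac12|\frac12)$ given the covariates has mean absolute value at most $\rho$. Subtracting the two biases gives

$$E\Big|\sum_iW_i\chi_i-\chi(0)\Big|\le\frac{4b_1\rho}{La^s}=\frac{\chi(0)}8,$$

where the equality defines $a\asymp\rho^{1/s}$. Also $E\sum_i\chi_i^2\le Cna$. By the Markov and Cauchy–Schwarz inequalities, $|W|_2\ge c(na)^{-1/2}$ with probability at least $1/2$.

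Let $m=\lfloor1/(2d)\rfloor$ and take disjoint intervals $E_j^+,E_j^-\subset(0,1]$ of length $d$, $j\le m$. Let $\xi_i\in\mathbb R^m$ have coordinates $I(Z_i\in E_j^+)-I(Z_i\in E_j^-)$, and put $U=\sum_iW_i\xi_i$. Under $P_0$, we have $2\Omega_n(d)\ge m^{-1/2}|U|_2$.

The $\xi_i$ are i.i.d., symmetric and independent of the covariates, with $|\xi_i|_2\le1$ and $E|\xi_i|_2^2\ge1/2$. Given the covariates, it follows that $E|U|_2^2\ge|W|_2^2/2$ and $E|U|_2^4\le3|W|_2^4$. Hence $E|U|_2\ge c|W|_2$, which gives the result. $\square$

**Proof of Theorem 3.2.** Write $d=d_n$, $h=h_n(d)$ and $\ell=\ell_n(d)$, and note that $h\to0$. It suffices to prove the bounds with $1-C\eta$ in place of $1-\eta$, for small $\eta$ and $C$ independent of $\eta$.

*Step 1: the hypotheses.* By (B3), choose a density $f_1$ with $[f_1]_s<L$ that equals its maximum $B'=(1-\eta)B$ on an interval $J\subset[0,1]$. Choose $f_2\in\Sigma$ equal to $b/(1-\eta)$ on $[0,1]$. Define $a$ by

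$$a^{2s+1}=(1-\eta)^2h^{2s+1}\ \text{ in (i)},\qquad a^{2s+1}=\tfrac14(1-\eta)^2h^{2s+1}\ \text{ in (ii)}.$$

Take $N\asymp1/h$ points $x_i$ as in (A.3). Let $m=\lfloor\eta/d\rfloor$ and $E_j=((j-1)d,jd]$ for $j\le m$. Let $Z$ be uniform on $[0,1]$ and, for signs $\sigma_{ij}$, set

$$f(x|z)=f_1(x)+La^s\sum_i\sigma_{ij}\chi\big((x-x_i)/a\big)\quad(z\in E_j),\qquad f(x|z)=f_2(x)\quad(z\notin(0,md]).$$

These laws belong to $\mathcal P$. The number $M=Nm$ of signs satisfies $\log M=(1+o(1))\ell$.

Put $A=La^s\chi(0)$ and $c_0=mdB'+(1-md)b/(1-\eta)=b+O(\eta)$. Since $|f_X(x_i)-c_0|\le\eta A$, the increment of $F(\cdot|x_i)$ over $E_j$ is

$$\frac{d(B'+\sigma_{ij}A)}{f_X(x_i)}=\frac{dB'}{c_0}+\frac{dA}b(\sigma_{ij}+R_{ij}),\qquad|R_{ij}|\le C_1\eta,$$

where $C_1=C_1(b,B)$. Define $\hat\sigma_{ij}$ by writing the same increment of $\hat F_n$ as $dB'/c_0+dA\hat\sigma_{ij}/b$. Then

$$\Omega_n(d)\ge\frac{dA}b\Big(\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|-C_1\eta\Big).\tag{A.4}$$

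Moreover, $dA/b\ge(1-\eta)^2\omega_n(d)$ in (i). In (ii), $2dA/b\ge(1-\eta)^2\tau\omega_n(d)$, because $2\cdot4^{-\nu}=\tau$.

*Step 2: likelihood ratios.* Give the signs an i.i.d. prior, and observe a sample of Poisson size with mean $n'=n+n^{2/3}$. It contains at least $n$ observations with probability tending to one, so it suffices to work in this experiment.

Call the product of the support of the $i$th bump with $E_j$ a cell. The point processes on the cells are independent, and the rest of the data carries no information on the signs. The signs are therefore independent under the posterior.

For $e\in\{-1,0,1\}$, let $Q_e$ be the law on one cell with intensity $n'\{B'+eLa^s\chi((x-x_i)/a)\}$. Put $\mathcal K=nL^2a^{2s+1}\|\chi\|_2^2\,d/(2B')$. Since $a\to0$, a Taylor expansion shows that, under $Q_e$, the variable $\log(dQ_{e'}/dQ_e)$ has

$$\text{mean }-(1+o(1))(e-e')^2\mathcal K\quad\text{and variance }O(\mathcal K).\tag{A.5}$$

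By (3.1), $\mathcal K\le(1-\eta)\ell$ in (i) and $4\mathcal K\le(1-\eta)\ell$ in (ii). Put $\lambda_n=\exp\{-(1-\eta/2)\ell\}$, so that $M\lambda_n\to\infty$.

*Step 3: proof of (i).* Use symmetric signs. By (A.5) and Chebyshev's inequality, both $dQ_1/dQ_0$ and $dQ_{-1}/dQ_0$ exceed $\lambda_n$ with $Q_0$-probability tending to one. The Bayes error for one sign is thus $\frac12\int\min(dQ_1,dQ_{-1})\ge\lambda_n/4$.

Any rule therefore recovers all the signs with probability at most $(1-\lambda_n/4)^M\to0$. Hence $\max|\hat\sigma_{ij}-\sigma_{ij}|\ge1$ with probability tending to one, and (A.4) gives (i).

*Step 4: proof of (ii).* Now let $P(\sigma_{ij}=1)=\eta$. We first show that every set $\mathcal T$ of cells chosen from the data satisfies

$$P\{|\mathcal T|\ge\eta M\text{ and }\sigma=-1\text{ on }\mathcal T\}\to0.\tag{A.6}$$

By (A.5), $dQ_1/dQ_{-1}\ge\lambda_n$ with probability tending to one under both $Q_1$ and $Q_{-1}$. By Markov's inequality, with probability tending to one this inequality holds in all but at most $\eta M/2$ cells. In each cell where it holds, the posterior probability of the sign $+1$ is at least $\eta\lambda_n$. The posterior probability of the event in (A.6) is then at most $(1-\eta\lambda_n)^{\eta M/2}\to0$. This proves (A.6).

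Next, split $(0,md]$ into at most $2/D_n$ intervals of length at most $D_n$. By (3.2) and (A.1), with probability tending to one, the increment of $\hat F_n-F$ over $(0,md]$ is bounded at every $x_i$ by

$$2C_n\omega_n(D_n)/D_n\le2C_n(d/D_n)^\nu\,\omega_n(d)/d=o(A).$$

Since $md\to\eta$, the average of the $\hat\sigma_{ij}-\sigma_{ij}$ is then at most $(C_1+1)\eta$. The average of the $\sigma_{ij}$ tends to $-1+2\eta$ in probability. So, with probability tending to one,

$$M^{-1}\sum_{i,j}\hat\sigma_{ij}\le-1+(C_1+4)\eta.\tag{A.7}$$

Put $\eta'=(C_1+7)\eta\le1$ and $\mathcal T=\{(i,j):\hat\sigma_{ij}<-1+\eta'\}$. Suppose that (A.7) holds and that $\max|\hat\sigma_{ij}-\sigma_{ij}|\le2-\eta'$. Then $\sigma=-1$ on $\mathcal T$, and $\hat\sigma_{ij}\ge-3$ everywhere. The average in (A.7) is thus at least $-1+\eta'-3|\mathcal T|/M$, which forces $|\mathcal T|\ge\eta M$.

By (A.6), it follows that $\max|\hat\sigma_{ij}-\sigma_{ij}|>2-\eta'$ with probability tending to one. Now (A.4) gives (ii). $\square$

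For Theorem 3.3 we condition on the responses and write $P^Z$ for the conditional probability. Let $Z_{(1)}<\dots<Z_{(n)}$ be the ordered responses and $X_{[i]}$ the corresponding covariates. Under $P^Z$, the $X_{[i]}$ are independent with densities $f(\cdot|Z_{(i)})$. Put $\tilde f(y,u)=f(y|Z_{(\lceil nu\rceil)})$ for $0<u\le1$ and $\tilde f(y,u)=0$ otherwise. Define

$$Y(\varphi)=\int_0^1\varphi(X_{[\lceil nu\rceil]},u)\,du,\qquad Y^\circ(\varphi)=Y(\varphi)-\iint\varphi\tilde f\,dy\,du.$$

Then $Y^\circ(\varphi)$ is a sum of $n$ independent centred terms bounded by $2\|\varphi\|_\infty/n$, and its variance is at most $B\|\varphi\|_2^2/n$.

**Lemma A.1** *Let $\varphi$ be a finite sum of functions $g(y)I(u\in E)$, with $g$ compactly supported and $\beta$-Hölder and $E\subset(0,1]$ an interval, and suppose $\|\varphi\|_2>0$. For $h=h_n(D)$, $x\in[0,1]$, $v\in\mathbb R$ and $\xi\in[0,1]$, let*

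$$\varphi_{x,v,\xi}(y,u)=(hD)^{-1/2}\varphi\Big(\frac{y-x}h,\frac{u-v}D\Big)I(u-v\le\xi D).$$

*Given $\eta\in(0,1)$ and $D_0\ge1$, there are $M,c>0$ such that, for large $n$, uniformly over $\mathcal P$ and $M\varepsilon_n\le D\le D_0$,*

$$P^Z\Big\{\sup_{x,v,\xi}|Y^\circ(\varphi_{x,v,\xi})|>(1+\eta)\|\varphi\|_2\big(2B\ell_n(D)/n\big)^{1/2}\Big\}\le n^{-c}.$$

**Proof.** Assume $\|\varphi\|_2=1$ and write $\ell=\ell_n(D)$. Only $v\in[-D,1]$ matters. By (3.1), $\{\ell/(nhD)\}^{1/2}\le CM^{-\nu}$ and $1/(hD)\le Ce^\ell$. If $\|\varphi'\|_2\le\varrho$ and $\|\varphi'\|_\infty\le C(hD)^{-1/2}$, Bernstein's inequality gives

$$P^Z\big\{|Y^\circ(\varphi')|>y(2B\ell/n)^{1/2}\big\}\le2\exp\Big(-\frac{y^2\ell}{\varrho^2+CyM^{-\nu}}\Big).\tag{A.8}$$

Take a fine grid of mesh $n^{-\kappa}$ in $(x,v,\xi)$. For a large constant $\kappa$, moving to the nearest point of this grid changes $Y^\circ(\varphi_{x,v,\xi})$ by at most $1/n$, whatever the data.

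Take also a coarse grid with meshes $\zeta h,\zeta D,\zeta$. It has at most $C_\zeta e^\ell$ points. At these points apply (A.8) with $\varrho=1$ and $y=1+\eta/2$. For large $M$, the probabilities sum to at most $2C_\zeta e^{-\eta\ell/2}$.

Finally, apply (A.8) with $y=\eta/4$ to the difference between the function at a fine point and the function at its nearest coarse point. Here $\varrho\to0$ as $\zeta\to0$, by continuity of translation and truncation in $L^2$. For small $\zeta$ and large $M$, each probability is at most $n^{-3\kappa-1}$, and there are $O(n^{3\kappa})$ fine points. $\square$

**Proof of Theorem 3.3.** We start with (ii). Fix an integer $k\ge1$ and put $N=2^k$ and $\bar w=(1+1/k)\tau w$. Constants written $C$ do not depend on $k$. For $x\in[0,1]$, we estimate the integrals of $g(u)=\tilde f(x,u)$ over intervals.

*Step 1: one window.* A window is an interval $(v,v+D]$, divided into $N$ cells of length $\delta=D/N$. For $1\le m\le N$, put $h_m=h_n(D)(N/m)^{1/(2s+1)}$ and $a_m=\tau^{-2}h_m$. Let $\mathcal S$ be the span of the functions $K_{a_m}(y-x)I(u\in E)$, where $m\le N$ and $E$ is a cell. Let $\|\cdot\|_*$ be the Euclidean norm on linear functionals on $\mathcal S$ that is dual to the $L^2$ norm.

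Up to translation and dilation, $\mathcal S$ is a fixed finite-dimensional space. Apply Lemma A.1 to a sufficiently fine finite net of its unit sphere. We obtain a constant $M=M(k)\ge N$ such that, with $P^Z$-probability tending to one uniformly,

$$\|Y^\circ\|_*\le(1+1/k)\big(2B\ell_n(D)/n\big)^{1/2}\tag{A.9}$$

for all $x$, all $v$ and all the $O(\log n)$ powers of two $D\in[M\varepsilon_n,N)$. We work on this event.

A family $(p_E)\in(\Sigma^\circ)^N$ defines a functional on $\mathcal S$ by integration against $\sum_Ep_E(y)I(u\in E)$. These functionals form a compact convex set. It contains the functional given by $\tilde f$, which corresponds to the cell averages $f_E=\delta^{-1}\int_E\tilde f(\cdot,u)\,du$.

Let $(\hat f_E)$ minimize the $\|\cdot\|_*$-distance to $Y$. The criterion is continuous on a compact metric space, so a measurable choice exists. Projection onto a convex set is a contraction, and hence

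$$\|(\hat f_E)-(f_E)\|_*\le\|Y^\circ\|_*.$$

Define $\hat g_D(u)=\hat f_E(x)$ for $u\in E$. Let $U$ be a union of $m$ consecutive cells. Apply (A.2) to both $\hat f_E$ and $f_E$, and apply (A.9) to $K_{a_m}(y-x)I(u\in U)$. This gives

$$\Big|\int_U(\hat g_D-g)\Big|\le2(1-2\nu)La_m^s|U|+\Big(1+\frac1k\Big)2\nu\Big(\frac{2B\ell_n(D)|U|}{Vna_m}\Big)^{1/2}.$$

We have $h_m^{2s+1}=2B\ell_n(D)/(VL^2n|U|)$ and $2\tau^{-2s}=\tau$. The right-hand side is therefore at most $(1+1/k)\tau L|U|h_m^s$. Since $\ell_n(D)\le\ell_n(|U|)$, we conclude that

$$\Big|\int_U(\hat g_D-g)\Big|\le\bar w(|U|).\tag{A.10}$$

*Step 2: joining the windows.* Fix $r\in\{0,\dots,k-1\}$ and a shift $\theta\in[0,N)$. Use the window lengths $D=2^rN^{-j}\ge M\varepsilon_n$, $j=0,1,\dots$. For each of them, partition $\mathbb R$ into windows with endpoints in $\theta+D\mathbb Z$, and define $\hat g_D$ on each window as in Step 1. Let $\Pi_D$ denote averaging over the intervals of this partition. The cells at one level are the windows at the next. Put

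$$\hat g^{r,\theta}=\hat g_{2^r}+\sum_{D<2^r}(\hat g_D-\Pi_D\hat g_D),\qquad\hat g=\frac1{kN}\sum_{r=0}^{k-1}\int_0^N\hat g^{r,\theta}\,d\theta.$$

Let $\delta_*\in[\varepsilon_n,M\varepsilon_n)$ be the smallest cell length for the given $r$. By telescoping,

$$\hat g^{r,\theta}-g=\sum_De_D+(\Pi_{\delta_*}g-g),\qquad e_D=(1-\Pi_D)(\hat g_D-\Pi_{D/N}g),$$

where the factor $1-\Pi_D$ is omitted for $D=2^r$. The integral of $\Pi_{\delta_*}g-g$ over any interval is at most $2BM\varepsilon_n$ in absolute value.

Write $\delta=D/N$. The function $\hat g_D-\Pi_\delta g$ is constant on cells. By (A.10), it is bounded by $\bar w(\delta)/\delta$, and its window averages are bounded by $\bar w(D)/D$. Thus $|e_D|\le2\bar w(\delta)/\delta$. If an interval $U'$ lies in one window and $|U'|\le d'$, where $\delta\le d'\le D$, then separating its whole cells from its two ends gives

$$\Big|\int_{U'}e_D\Big|\le\bar w(d')+2\bar w(\delta)+\frac{d'}D\bar w(D)\le4\bar w(d').\tag{A.11}$$

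*Step 3: averaging.* Let $U\subset(0,1]$ be an interval of length $d\ge M\varepsilon_n$. For each $r$, exactly one window length $D_r$ satisfies $\delta_r:=D_r/N<d\le D_r$. We bound $|\int_Ue_D|$ in three cases, using (A.1).

If $D>D_r$, the cells have length $\delta\ge D_r$, and the integral is at most $2d\,\bar w(\delta)/\delta\le2\bar w(d)(d/\delta)^\nu$. These levels contribute at most $C\bar w(d)(d/D_r)^\nu$ in total.

If $D<D_r$, then $e_D$ integrates to zero over each window. Only two partial windows count, and (A.11) gives the bound $8\bar w(D)$. These levels contribute at most $C\bar w(d)(\delta_r/d)^\mu$ in total.

If $D=D_r$ and $U$ lies in one window, (A.11) gives $\bar w(d)\{1+C(\delta_r/d)^\mu+(d/D_r)^\nu\}$. Otherwise $U$ meets two windows and the bound is $8\bar w(d)$. The latter happens for a proportion $d/D_r$ of the shifts $\theta$.

As $r$ varies, $D_r$ runs through the $k$ powers of two in $[d,Nd)$. The averages over $r$ of $(d/D_r)^\nu$, $d/D_r$ and $(\delta_r/d)^\mu$ are therefore at most $C/k$.

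For shorter intervals, note that $\sum_D|e_D|\le C\bar w(\delta_*)/\delta_*\le C$. We conclude that, for all $x$, all $d\in[1/n,1]$ and all intervals $U\subset(0,1]$ with $|U|\le d$,

$$\Big|\int_U(\hat g-g)\Big|\le(1+C/k)\,\tau w(d)+CM\varepsilon_n.\tag{A.12}$$

*Step 4: return to the original scale.* Let $H_n$ be the empirical distribution of the $Z_i$. With probability $1-O(n^{-2})$, for all $x\in[0,1]$ and all intervals $E$,

$$\Big|\int_Ef(x|z)\,d(H_n-H)(z)\Big|+|H_n(E)-H(E)|\le C\big\{(H(E)\varepsilon_n)^{1/2}+\varepsilon_n\big\}.\tag{A.13}$$

To see this, apply Bernstein's inequality to the intervals whose endpoints are quantiles of orders $i/n$, with $x$ on a grid of mesh $n^{-1/\beta}$. Then use monotonicity in $E$ and Hölder continuity in $x$.

Recalling that $\hat g$ depends on $x$, define

$$\hat f_X(x)=\max\Big(b,\int_0^1\hat g\Big),\qquad\hat F_n(t|x)=\frac1{\hat f_X(x)}\int_0^{H_n(t)}\hat g.$$

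We have $\int_0^{H_n(t)}g=\int_{z\le t}f(x|z)\,dH_n(z)$. So (A.12) and (A.13) give $|\hat f_X-f_X|\le Cr_n$ and $\|\hat F_n-F\|\le Cr_n$ for large $n$.

Now let $d\in[d_n,d_n']$ and $H(E)\le d$. Uniformly, $H_n(E)\le(1+o(1))d$ and $(d\varepsilon_n)^{1/2}+M\varepsilon_n=o(w(d))$. The error in the increment of the numerator over $E$ is therefore at most $(1+C/k+o(1))\tau w(d)$. The denominator is at least $b$, and its error contributes at most $Cdr_n=o(w(d))$. Hence

$$\sup_{d_n\le d\le d_n'}\Omega_n(d)/\omega_n(d)\le(1+C/k+o(1))\,\tau.$$

Letting $k=k_n\to\infty$ slowly enough proves (ii).

*Step 5: proof of (i).* Let $D=(1+\eta)d_n$ and $h=h_n(D)$. Use the numerator $n^{-1}\sum_iK_h(X_i-x)I(Z_i\le t)$, and the denominator $\hat f_X$ constructed above with $k=1$.

Apply (A.2), and Lemma A.1 with $\varphi(y,u)=K(y)I(0<u\le1)$. With probability tending to one, for all $x$ and all intervals $U$ with $|U|\le D$,

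$$\Big|Y\big(K_h(\cdot-x)I_U\big)-\int_Ug\Big|\le(1-2\nu)w(D)+(1+\eta)2\nu w(D)\le(1+\eta)^2w(d_n).$$

Conclude as in Step 4, and let $\eta\to0$ slowly. $\square$

**Proof of Proposition 4.1.** We may take $|v|_p=1$. With $\ell=\log n$, we have $|v_i|=\ell^{-\mu}a_i^{s+1}$ and $\sum_ia_i^{2s+1}=\ell$.

By (A.2), a term with $a_i\le1$ has conditional bias at most $L|v_i|a_i^s$. An omitted term contributes at most $B|v_i|\le B|v_i|a_i^s$. The total bias is thus at most $C\ell^{1-\mu}=C\ell^\nu$.

The summands are conditionally independent and bounded by $C\ell^{-\mu}$. Their variances add up to at most $C\sum_{a_i>0}v_i^2/a_i=C\ell^{1-2\mu}$. Bernstein's inequality gives the result. $\square$

**Proof of Theorem 4.2.** Assume $G\ge1$. We write $Hg$ and $H_ng$ for integrals, and $\|g\|_p$ for the norm in $L^p(H)$. For $q<\infty$ we work on the event $H_nG^q\le2HG^q$, which holds almost surely for large $n$. All other exceptional events below have probability $O(n^{-2})$, so the Borel–Cantelli lemma applies.

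Let $\kappa=\max(5,1/\beta)$ and let $x'$ range over a grid in $[0,1]$ with $O(n^\kappa)$ points and mesh at most $n^{-\kappa}$. Let $\mathcal G(x)$ consist of the constant $1$, the functions $\Gamma_t(\cdot|x)$ and the differences $\Gamma_t(\cdot|x)-\Gamma_{t'}(\cdot|x)$.

*Step 1: the weights.* The function $T_n(t)=\sum_i\sum_j|c_j|\gamma_{tj}(Z_i|x')$ is nondecreasing and bounded by $Cn$. Choose one $t$ in each nonempty set $\{k/n\le T_n(t)<(k+1)/n\}$. Let $\mathcal V$ be the set of nonzero vectors $(g(Z_i))_{i\le n}$, where $g\in\mathcal G(x')$ uses only the chosen indices. Then $|\mathcal V|\le Cn^4$, and the vector of any $g\in\mathcal G(x')$ is within $2/n$ of $\mathcal V\cup\{0\}$ in the maximum norm.

Let $(w_i)\in[0,\infty)^n$ be the minimizer of least Euclidean norm of

$$\max_{v\in\mathcal V}\ |v|_p^{-1}\Big|\sum_iw_iv_i-S(v,x')\Big|.$$

It exists because $(1,\dots,1)\in\mathcal V$. By Proposition 4.1 with $y=\kappa+6$, the candidate $w_i=f(x'|Z_i)$ gives a value at most $C(\log n)^\nu$, simultaneously for all $x'$. So does the minimizer. Taking $v=(1,\dots,1)$ shows that $n^{-1}\sum_iw_i\le C$. Hence, for all $g\in\mathcal G(x')$,

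$$\Big|\frac1n\sum_iw_ig(Z_i)-H_n[gf(x'|\cdot)]\Big|\le Cr_n(H_n|g|^p)^{1/p}+\frac Cn.\tag{A.14}$$

*Step 2: replacing $H_n$ by $H$.* Put $M=\|G\|_q\,\varepsilon_n^{-1/q}$. Then $(H_n+H)[G^eI(G>M)]\le3M^e\varepsilon_n$ for $e\in\{1,p\}$.

Partition $I$ into $O(n)$ intervals $I_k$ on which $\sum_j|c_j|H\gamma_{tj}(\cdot|x')$ varies by at most $1/n$. Let $O_k(z)$ be the oscillation of $\sum_j|c_j|\gamma_{tj}(z|x')$ over $I_k$. By monotone convergence, $HO_k\le1/n$.

For $g\in\mathcal G(x')$, obtain $g'$ by replacing each index by a fixed representative of its interval and multiplying by $I(G\le M)$. There are polynomially many functions $g'$ and $O_k$. Bernstein's inequality gives, simultaneously for all of them,

$$H_n[O_kI(G\le M)]\le CM\varepsilon_n,\qquad H_n|g'|^p\le2H|g'|^p+CM^p\varepsilon_n,$$

$$\big|(H_n-H)[g'f(x'|\cdot)]\big|\le C\big\{(\varepsilon_nM^{2-p}H|g'|^p)^{1/2}+M\varepsilon_n\big\}\le C\big\{r_n\|g'\|_p+M\varepsilon_n\big\}.$$

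The last step holds because the square root equals $(r_n\|g'\|_p)^{p/2}(M\varepsilon_n)^{1-p/2}$.

We have $|g-g'|\le CG\,I(G>M)+(O_k+O_{k'})I(G\le M)$ for suitable $k,k'$, and $O_k\le CG$. Thus $(H_n+H)|g-g'|^e\le CM^e\varepsilon_n$ for $e\in\{1,p\}$. Since $r_n\varepsilon_n^{1/p}=\varepsilon_n$, combining these bounds with (A.14) yields

$$\Big|\frac1n\sum_iw_ig(Z_i)-H[gf(x'|\cdot)]\Big|\le C\big\{r_n\|g\|_p+\varepsilon_n^{1-1/q}\big\},\qquad g\in\mathcal G(x').\tag{A.15}$$

*Step 3: all $x$, and normalization.* For $x\in[0,1]$, use the weights of the nearest grid point $x'$. By (B4)(ii) and Markov's inequality, $\max_{i,x'}L_0(Z_i|x')n^{-\kappa}\le1/n$ outside an event of probability $O(n^{3-\kappa})=O(n^{-2})$. Replacing $x'$ by $x$ in $g$ and in $f$ then changes both sides of (A.15) by $O(1/n)$. So (A.15) holds at every $x$.

Set $W_i(x)=w_i/\sum_jw_j$, with equal weights if the sum vanishes. Since $q\ge2$, the choice $g=1$ gives $|n^{-1}\sum_iw_i-f_X(x)|\le Cr_n$. Also $f_X\ge b$ and $|H[gf(x|\cdot)]|\le B\|g\|_p$. Dividing, we obtain

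$$\Big|\sum_iW_i(x)g(Z_i)-\frac{H[gf(x|\cdot)]}{f_X(x)}\Big|\le C\big\{r_n\|g\|_p+\varepsilon_n^{1-1/q}\big\},\qquad g\in\mathcal G(x),$$

which contains both bounds of the theorem. In Example 2.1 we take $G=1$, $q=\infty$ and $L_0=0$, and all constants then depend only on $s,L,B,b$. $\square$
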